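# Age-Based Updating of Cache Networks Under Bounded Timestomping: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted system in which a source keeps many users fresh through an arbitrary multi-hop network of caches. In each slot, the source can update one node over a secure link. An oblivious adversary controls all other links. It decides which transfers take place, and it can advance the timestamp of a packet up to $\delta$ slots beyond its generation time. After each slot, the source learns which transfers took place. The source seeks to minimize the weighted average age of the users, and it is compared with the best offline schedule. Consider the networks in which each user can be reached from at most $d$ source-connected nodes. For $0\le\delta\le d$, we show that the optimal competitive ratio over these networks is $\Theta(\sqrt d+\delta)$, whatever the number of users, caches and hops. Over the networks with at most $M$ source-connected nodes, and for $\delta=o(\sqrt M)$, we show that it is $(1+o(1))\sqrt{\pi M/2}$. Randomized polynomial-time policies attain both bounds. The square-root law needs feedback, randomization and a limit on timestomping. Without any one of them the ratio is at least $(d+1)/2$, and under unrestricted timestomping it is unbounded already for $d=2$.

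## I. Introduction

A source with many users usually reaches them through caches, since one transmission to a cache can serve every user downstream of it. When the content changes over time, the source must decide which cache to refresh next. We measure the outcome by the age of information [2], which is the time elapsed since the packet held by a user was generated. Nodes tell fresh packets from stale ones by their timestamps. An adversary on the links can therefore do harm in two ways. It can withhold packets, and it can *timestomp*, that is, advance the timestamp of an old packet so that it displaces a newer one.

Banerjee, Kaswan and Ulukus [1] posed this as an online problem for one cache and one user. For a source with $T_1$ direct updates and $T_2$ cache updates, they gave a policy with competitive ratio at most $1+T_2/(T_1+1)$, and a lower bound based on Yao's principle. They left systems with several users or caches open. Moreover, the adversarial sequence behind their upper bound never forwards a packet. Their analysis thus does not show how much timestomping adds to withholding, or what a network gains by protecting its timestamps.

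We address both questions in an arbitrary directed network. Our model differs from [1] in three further ways. First, a timestamp can be advanced by at most $\delta$ slots, so that $\delta=0$ describes authenticated timestamps and $\delta=\infty$ describes the adversary of [1]. Second, the source observes the past transfers. Third, the main constraint on the source is one transmission per slot. We return to the total budgets $T_1,T_2$ in Section III-B.

A small example shows what is at stake. Suppose that one user is attached to $d$ caches, and that one random cache forwards its packet in each slot. An offline source always updates the right cache and keeps the age at $1$. If the adversary can timestomp freely, the user holds the packet of a random cache, and an online source suffers an age of order $d$. If timestamps are reliable, the user keeps the best packet that it has seen. During $k$ slots the source updates $k$ caches and the user hears from about $k$ caches, so by the birthday paradox an age of order $\sqrt d$ is achievable.

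However, the adversary need not behave randomly. It can dwell on a few caches, hide a widely useful cache among many that serve a single user, delay packets in relays, and regroup the users at any time. We show that none of this costs more than a constant factor.

Age has been studied against adversaries that add interference [3], that erase transmissions [4]–[6], and that vary the cost of updating [7]. In those works the source transmits directly to its receivers. Networks with many caches have been optimized under stochastic assumptions, for mobile nodes with random contacts in [10] and for parallel relays in [11]. The square-root age of a Poisson gossip ring [12] also comes from a birthday sum. We know of no published competitive guarantee for choosing which cache to update when an adversary moves the packets.

Timestomping was introduced to the age literature in [8], [9]. There, nodes gossip at fixed Poisson rates, and the aim is to quantify the damage that an attack causes. Here the source adapts, and the adversary selects every transfer.

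In this paper, we first give a policy that is $(O(\sqrt d)+\delta)$-competitive whenever each user can be reached from at most $d$ source-connected nodes. We extend it to total budgets $T_1,T_2\ge 6\ln T$ over $T$ slots, with direct links to all users, at the price of a logarithmic factor. Next, we give a policy that is $((1+o(1))\sqrt{\pi M/2}+\delta)$-competitive when there are $M$ source-connected nodes. We then show that the first bound is optimal in order for $\delta\le d$, and that the second is optimal including its constant for $\delta=o(\sqrt M)$. Finally, we show that the square root is lost without feedback, without randomization, or without a limit on timestomping.

Our first policy borrows the multiplicative update used for online covering [13] and for set cover with delay [14]. In those problems, the algorithm knows which pending requests a purchase will serve. Here the users that an update will serve are revealed only afterwards, which calls for a different analysis.

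## II. System Model and Problem Formulation

The network is a finite directed graph in which every node stores one packet. The source has a secure link to each node in a set $\mathcal M$ of $M$ *entry nodes*. These are the caches, together with any users that have a direct link. There are $N$ users, with weights $w_u>0$ that sum to $1$. All remaining nodes are relays. Cycles are allowed, and users may forward packets.

Let $S_u$ be the set of entry nodes with a directed path to user $u$, including $u$ itself if $u\in\mathcal M$. We assume that each $S_u$ is nonempty, and we call $d=\max_u|S_u|$ the *fan-in* of the network.

Initially, all nodes hold a packet with generation time and timestamp $0$. Each slot $t=1,\dots,T$ has three steps.

1. The source stays idle or chooses a node $x_t\in\mathcal M$. That node stores a new packet with generation time and timestamp $t$.
2. The adversary performs a finite ordered list $\sigma_t$ of transfers along edges. A transfer sends a copy of the sender's packet. The receiver replaces its own packet exactly when the incoming timestamp is strictly later.
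3. The source learns which edges were used, and in what order.

The adversary labels each transfer *plain* or *stomped*. A plain transfer leaves the timestamp unchanged. In a stomped transfer, a packet generated in slot $\tau$ arrives with timestamp $\min\{t,\tau+\delta\}$. Here $\delta$ is a nonnegative integer or $\infty$. A finite $\delta$ models an integrity check that would expose any larger shift. As in [1], the adversary is oblivious: it knows the policy of the source, but fixes $\sigma=(\sigma_1,\dots,\sigma_T)$ before the first slot.

If user $u$ ends slot $t$ with a packet generated in slot $\tau$, its age is $v_u(t)=t+1-\tau$. For an online policy $\psi$, the average age and the competitive ratio are

$$
A^{\psi,\sigma}=\frac1T\sum_{t=1}^T\sum_u w_u\,\mathbb E[v_u(t)],
\qquad
c^\psi=\sup_\sigma\frac{A^{\psi,\sigma}}{A^{o,\sigma}},
$$

where $o$ denotes the best schedule chosen with knowledge of $\sigma$. A policy may depend on the network, the weights, $T$ and $\delta$.

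Let $C(d,\delta)$ be the supremum of $\inf_\psi c^\psi$ over all horizons and all weighted networks of fan-in at most $d$. Let $\bar C(M,\delta)$ be the same supremum over networks with at most $M$ entry nodes.

## III. Algorithms and Analysis

We begin by removing the timestamps from the problem. For $s\le t$, write $(m,s)\leadsto(u,t)$ if $m=u$, or if some transfers in slots $s,\dots,t$, taken in chronological order, form a path from $m$ to $u$. This relation depends only on $\sigma$. It is *monotone*: it remains true when $s$ decreases or $t$ increases. The source can track it in polynomial time with vector clocks, as in [15]. Define

$$
\bar v_u(t)=t+1-\max\{s\le t:(x_s,s)\leadsto(u,t)\},
$$

where idle slots are ignored and the maximum of the empty set is $0$.

**Lemma 1.** *For every schedule and every $\sigma$, we have $\bar v_u(t)\le v_u(t)\le\bar v_u(t)+\delta$.*

**Proof:** A packet generated in slot $s\ge1$ can be at $u$ in slot $t$ only if $(x_s,s)\leadsto(u,t)$. This gives the first inequality.

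In slot $t$, a packet generated in slot $\tau$ carries a timestamp of at most $\min\{t,\tau+\delta\}$. Hence no transfer lowers a timestamp. The timestamp stored at a node never decreases either. Thus, if $(x_s,s)\leadsto(u,t)$, the packet at $u$ has timestamp at least $s$, and so it has generation time at least $s-\delta$. ∎

Call $\sum_t\sum_u w_u\bar v_u(t)$ the *cost* of a schedule. For a fixed $\sigma$, let $x^*$ be a feasible schedule of least cost. Denote its cost by $\mathrm{OPT}$ and its values of $\bar v_u(t)$ by $\bar v^*_u(t)$. By Lemma 1, $T\le\mathrm{OPT}\le TA^{o,\sigma}$. Consequently, a policy whose expected cost is at most $c\cdot\mathrm{OPT}$ for every $\sigma$ is $(c+\delta)$-competitive.

### A. Upper Bound for Policy $\hat\psi$

In slot $t$, policy $\hat\psi$ updates node $m$ with probability $\rho_t(m)$, defined below, and it idles with the remaining probability. For $b\le t$, let

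$$
D_{u,m}(b,t)=\sum_{r=b}^t\rho_r(m)\,\mathbf 1\{(m,r)\leadsto(u,t)\},
$$

and let $D_{u,m}(b,b-1)=0$. This is the probability mass placed on $m$ since slot $b$ that has reached $u$ by slot $t$.

The timeline of each user is divided into consecutive *epochs*. An epoch of $u$ that begins in slot $b$ ends in the first slot $t$ with $\sum_mD_{u,m}(b,t)\ge1$, or in slot $T$ if there is no such slot. For a slot $t$ of this epoch, put

$$
h_u(t)=t-b+1,\qquad z_{u,m}(t)=D_{u,m}(b,t-1).
$$

We call $z_{u,m}(t)$ the *credit* of $m$ with $u$. Credits do not decrease within an epoch, and in every slot

$$
\sum_m z_{u,m}(t)<1. \tag{1}
$$

With $Z_t=\sum_uw_uh_u(t)$, we set

$$
\rho_t(m)=\frac{1}{2J(Z_t+p_m)}\sum_{u:\,m\in S_u}w_uh_u(t)\Big(\frac1d+z_{u,m}(t)\Big). \tag{2}
$$

Policy $\hat\psi$ uses $J=1$ and $p_m=0$. We allow a general slowdown $J\ge1$ and general prices $p_m\ge0$ for use in Section III-B. By (1), $\sum_m\rho_t(m)\le1/J$.

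In words, each user receives a share of the transmission proportional to $w_uh_u(t)$. It spreads part of this share evenly over $S_u$, and it directs another part to the nodes that have already earned credit. The probabilities $\rho_t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. For a fixed $\sigma$, the choices in different slots are therefore independent.

**Theorem 1.** *On every network of fan-in $d$, and for all weights and horizons, $c^{\hat\psi}\le2^{26}\sqrt d+\delta$.*

We have not optimized the constant. The proof uses three lemmas, which hold for all $J$ and all prices. Let $V$ be the sum of $w_ug^2$ over all epochs, where $u$ is the user of the epoch and $g$ is its length.

**Lemma 2.** *Suppose that the source chooses $x_t=m$ with probability at least $\rho_t(m)$, independently over $t$. Then its expected cost is at most $4V$.*

**Proof:** Fix a user $u$ with epoch lengths $g_1,g_2,\dots$. An epoch with last slot $t$ *succeeds* if $(x_r,r)\leadsto(u,t)$ for one of its slots $r$. In every epoch except possibly the last, the probabilities of these independent events sum to at least $1$. Such epochs therefore fail independently, each with probability at most $1/e$.

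For a slot $t$ in epoch $i$, going back to the latest successful earlier epoch gives

$$
\mathbb E[\bar v_u(t)]\le h_u(t)+1+\sum_{j=1}^{i-1}e^{-(j-1)}g_{i-j}.
$$

Sum over $t$, using $h_u(t)+1\le2g_i$ and $\sum_ig_ig_{i-j}\le\sum_ig_i^2$. The result is at most $\big(2+\frac e{e-1}\big)\sum_ig_i^2\le4\sum_ig_i^2$. ∎

The next lemma controls the denominator in (2). It is the Hardy–Littlewood covering argument, applied to medians.

**Lemma 3.** *There are positive numbers $\lambda_1,\dots,\lambda_T$ with $\sum_s\lambda_s\le2V$ and the following property. In every interval of slots that ends at $s$, at least half of the slots $r$ satisfy $Z_r\le\lambda_s$.*

**Proof:** Let $\lambda_s$ be the smallest number with the stated property, and fix $\theta>0$. If $\lambda_s>\theta$, then some interval ending at $s$ has $Z_r>\theta$ in more than half of its slots. Choose such an interval for the largest $s$ with $\lambda_s>\theta$, and repeat among the slots that precede this interval.

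The chosen intervals are disjoint and cover $\{s:\lambda_s>\theta\}$. Hence $|\{s:\lambda_s>\theta\}|\le2|\{r:Z_r>\theta\}|$. Integrating over $\theta$ gives $\sum_s\lambda_s\le2\sum_rZ_r$. Finally, $\sum_rZ_r\le V$, because an epoch contributes $w_ug(g+1)/2$ to this sum. ∎

We now come to the main step. Suppose that $x^*$ serves a user many more than $\sqrt d$ times during one epoch. If it uses many different nodes, the term $1/d$ in (2) gives credit to each of them. If it keeps returning to the same nodes, the term $z_{u,m}$ amplifies their credit. Both effects are limited by (1). A single user may have too small a share to produce either effect, so the proof pools the users that are served by the same transmission of $x^*$.

**Lemma 4.** *Let $P$ be the sum of $p_{x^*_s}$ over the slots $s$ in which $x^*$ transmits. Then*

$$
V\le2^{24}J\sqrt d\;\mathrm{OPT}+P/2.
$$

**Proof:** Put

$$
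\kappa=2^{-12}/J,\qquad n=\lceil2\sqrt d/\kappa\rceil,\qquad\zeta=n\kappa/d.
$$

*Step 1: Epochs in which $x^*$ also pays.* Consider an epoch of user $u$ with length $g$. Define its *scale* as $q=\lfloor(g-1)/(8n)\rfloor$.

If $q\ge1$, then $g\le16nq$. In this case, cut the slots in positions $4nq+1,\dots,8nq$ of the epoch into $2n$ blocks of $2q$ slots. All blocks precede the last slot of the epoch. A block with last slot $f$ is *served* if

$$
(x^*_s,s)\leadsto(u,f)\quad\text{for some }s\in(f-q,f]. \tag{3}
$$

If a block is not served, then $\bar v^*_u(f-q+j)>j$ for $j=1,\dots,q$. These values sum to at least $q^2/2$.

Call the epoch *dense* if $q\ge1$ and at least $n$ of its blocks are served. Every other epoch satisfies

$$
g^2\le512\,n\sum_{t\text{ in the epoch}}\bar v^*_u(t).
$$

For $q=0$, this follows from $g\le8n$ and $\bar v^*_u(t)\ge1$. For $q\ge1$, it follows from $g^2\le256n^2q^2$, since at least $n$ blocks are not served. Let $H$ be the sum of $w_uq^2$ over the dense epochs. We obtain

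$$
V\le512\,n\,\mathrm{OPT}+256\,n^2H. \tag{4}
$$

*Step 2: Tokens.* In each dense epoch, select $n$ served blocks, and in each of them select one slot $s$ satisfying (3). Each selection is a *token*. The token has user $u$, slot $s$, node $m=x^*_s\in S_u$, scale $q$ and weight $w_uq^2$. The total weight of all tokens is $nH$. Distinct tokens with the same slot have the same node and different users.

The *long window* of a token is $(s-2nq,s]$. It lies in the token's epoch, and $h_u\ge2nq$ throughout it. The *short window* is $(s-q,s]$. It lies in the token's block, and $h_u\ge4nq$ throughout it. By (3) and monotonicity, all mass placed on $m$ in either window is counted in $z_{u,m}(t)$ for every slot $t$ of the epoch after the token's block.

For each slot $s$ in which $x^*$ transmits, let $\mu_s=J(\lambda_s+p_{x^*_s})$. By Lemma 3, for $m=x^*_s$, at least half of the slots $r$ of any window ending at $s$ satisfy

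$$
\rho_r(m)\ge\frac1{2\mu_s}\sum_{u:\,m\in S_u}w_uh_u(r)\Big(\frac1d+z_{u,m}(r)\Big). \tag{5}
$$

Let $\mathcal T$ be any set of tokens. A token of $\mathcal T$ with slot $s$ and scale $q$ is *heavy in $\mathcal T$* if the tokens of $\mathcal T$ with slot $s$ and scale at most $q$ have total weight at least $\kappa\mu_s/n$. Otherwise, it is *light in $\mathcal T$*.

The light tokens with slot $s$ have total weight less than $\kappa\mu_s/n$, as we see by applying the definition to one of largest scale. Hence, for every $\mathcal T$, the light tokens have total weight at most

$$
\frac\kappa n\sum_s\mu_s\le\frac{2V+P}{2^{12}\,n}=:\eta. \tag{6}
$$

*Step 3: Few different nodes.* Call a token *primed* if it is heavy in the set of all tokens. Consider a primed token with user $u$, slot $s$, node $m$ and scale $q$.

Take any token with slot $s$, user $u'$ and scale $q'\le q$. Its long window lies inside that of the primed token, and (5) holds in at least $nq'$ of its slots. In these slots, the term $1/d$ of user $u'$ places on $m$ a total mass of at least

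$$
nq'\cdot\frac{w_{u'}\cdot2nq'}{2\mu_sd}=\frac{n^2}{d\mu_s}\,w_{u'}q'^2.
$$

These contributions add, because they come from different users. The mass on $m$ in the long window of the primed token is therefore at least $\frac{n^2}{d\mu_s}\cdot\frac{\kappa\mu_s}n=\zeta$.

Thus $z_{u,m}\ge\zeta$ in all slots of the epoch after the token's block. Applying (1) in the last slot of the epoch, we see that the primed tokens of one epoch use fewer than $1/\zeta$ different nodes.

*Step 4: Few repetitions.* Call a primed token *repeated* if an earlier primed token of the same epoch has the same node. By Step 3, each epoch has fewer than $1/\zeta$ primed tokens that are not repeated. Also by Step 3, a repeated token with user $u$ and node $m$ has $z_{u,m}\ge\zeta$ throughout its short window.

Consider a token with slot $s$, node $m$ and scale $q$ that is heavy in the set of repeated tokens. Take any repeated token with slot $s$, user $u'$ and scale $q'\le q$. Its short window lies inside that of the heavy token. By (5), the credit term of $u'$ places on $m$, within this window, a total mass of at least

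$$
\frac{q'}2\cdot\frac{w_{u'}\cdot4nq'\cdot\zeta}{2\mu_s}=\frac{n\zeta}{\mu_s}\,w_{u'}q'^2.
$$

Summing over these tokens, the mass on $m$ in the short window of the heavy token is at least $\kappa\zeta$. The short windows of one epoch are disjoint, and all these masses are counted in the credits in the last slot of the epoch. By (1), each epoch has fewer than $1/(\kappa\zeta)$ tokens that are heavy in the set of repeated tokens.

*Step 5: Counting.* Every token is of one of four kinds:

- light in the set of all tokens;
- primed but not repeated;
- light in the set of repeated tokens;
- heavy in the set of repeated tokens.

The first and third kinds each weigh at most $\eta$ by (6). Steps 3 and 4 bound the other two. Since $\kappa\le1$ and $n^2\ge4d/\kappa^2$,

$$
nH\le2\eta+\Big(\frac1\zeta+\frac1{\kappa\zeta}\Big)H\le2\eta+\frac{2d}{n\kappa^2}H\le2\eta+\frac n2H.
$$

Hence $256n^2H\le1024n\eta=V/2+P/4$. Substituting in (4) gives $V\le1024n\,\mathrm{OPT}+P/2$. Finally, $n\le2^{14}J\sqrt d$. ∎

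**Proof of Theorem 1:** Take $J=1$ and $P=0$. By Lemmas 2 and 4, the expected cost is at most $2^{26}\sqrt d\,\mathrm{OPT}$. Lemma 1 adds $\delta$ to the ratio. ∎

### B. Total Transmission Budgets

We now impose the budgets of [1]. Every user has a direct link. Over the horizon, the online and offline sources may each send at most $T_1$ updates to users and at most $T_2$ updates to caches. They still send at most one update per slot.

**Theorem 2.** *If $T\ge2$ and $6\ln T\le T_1\le T_2\le T$, then some policy respects both budgets with certainty and has competitive ratio at most $O\big(\sqrt d\,\log(2NT/T_1)\big)+\delta$.*

**Proof:** Sending a direct update every $\lceil T/T_1\rceil$ slots, to the users in turn, is feasible. Hence $1\le\mathrm{OPT}/T\le2NT/T_1$.

Let $I=\lceil\log_2(2NT/T_1)\rceil$ and $J=4I$. We run $I$ copies of rule (2), each with its own epochs and credits. Copy $j\in\{1,\dots,I\}$ has the allowance $B_j=2^{25+j}J\sqrt d\,T$. It uses the price $B_j/(2T_1)$ for users and $B_j/(2T_2)$ for caches. It is switched off from the first slot $t$ in which its sum $Z_1+\dots+Z_t$ exceeds $B_j$. The source chooses $m$ with the sum of the probabilities assigned to $m$ by the active copies. These sums total at most $I/J<1$.

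Choose $j$ with $\mathrm{OPT}\le2^jT\le2\,\mathrm{OPT}$. For this copy $P\le B_j$. Lemma 4, applied to the copy without the switch, gives $\sum_tZ_t\le V\le B_j$. This copy is therefore never switched off. By Lemma 2, the expected cost is at most $4B_j=O(I\sqrt d)\,\mathrm{OPT}$.

It remains to enforce the budgets. By (1) and (2), copy $j$ places mass at most $2T_iZ_t/(JB_j)$ in slot $t$ on the nodes charged to $T_i$. Summing over slots and copies, the expected number of such transmissions is at most $2IT_i/J=T_i/2$. By the Chernoff bound, their number exceeds $T_i$ with probability at most $e^{-T_i/6}\le1/T$.

The source skips any transmission that would exceed a budget. Since $\bar v_u(t)\le2T$, this adds at most $4T\le4\,\mathrm{OPT}$ to the expected cost. ∎

### C. Average Age for Policy $\check\psi$

We return to the model without total budgets, and determine the constant in terms of $M\ge2$. Let

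$$
\epsilon=\min\Big\{\frac14,\ M^{-1/6}(\ln M)^{1/3}\Big\},\qquad K=\Big\lceil\frac{2(1+\ln M)}\epsilon\Big\rceil.
$$

Policy $\check\psi$ divides the timeline of each user into consecutive *phases*. In this subsection, $h_u(t)=t-b+1$, where $b$ is the first slot of the current phase of $u$. An entry node $m$ *covers* $u$ in slot $t$ if $(m,b)\leadsto(u,t)$.

At the end of slot $t$, the source greedily builds a list $Y_t$ of $K$ entry nodes, with repetitions allowed. Each new entry maximizes the sum of $w_uh_u(t)^2$ over the users that it covers and that no earlier entry covers. The phase of $u$ ends in slot $t$ in either of two cases.

1. A node of $Y_t$ covers $u$. One such node becomes the *witness* of the phase.
2. No node of $Y_t$ covers $u$, but $h_u(t)\ge M$ and some entry node covers $u$. One such node becomes the witness.

The final phase is cut off at $T$ and may have no witness.

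In slot $t+1$, the source updates a uniformly random entry of $Y_t$ with probability $\epsilon$. Otherwise, it updates a uniformly random node of $\mathcal M$. The list $Y_0$ is arbitrary. The lists depend only on $\sigma$, so the choices are again independent over time.

**Theorem 3.** *On every network with $M\ge2$ entry nodes, and for all weights and horizons,*

$$
c^{\check\psi}\le\sqrt{\pi M/2}+O\big((M\ln M)^{1/3}\big)+\delta.
$$

Let $W=\sum_t\sum_uw_uh_u(t)$. We first compare $W$ with $\mathrm{OPT}$, and then compare the cost of $\check\psi$ with $W$.

**Lemma 5.** $W\le\mathrm{OPT}/(1-\epsilon)$.

**Proof:** Let $\Gamma_t$ be the sum of $w_uh_u(t)^2$ over the users covered by $Y_t$. Each phase contributes at most once, so $\sum_t\Gamma_t\le2W$.

Fix an entry node $m$, and consider the users covered by $m$ but not by $Y_t$. Their sum of $w_uh_u(t)^2$ is at most $\Gamma_t/K$, since each of the $K$ greedy steps gained at least this much.

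For $t<T$, call $u$ *missed* in slot $t$ if its phase does not end in this slot and $\bar v^*_u(t)\le h_u(t)$. If $u$ is not missed, then $h_u(t+1)\le\bar v^*_u(t)$. If $u$ is missed and $j=\bar v^*_u(t)$, then slot $t+1-j$ lies in its current phase, so $x^*_{t+1-j}$ covers $u$. It follows that $j\le h_u(t)<M$, and

$$
h_u(t+1)=1+h_u(t)\le\bar v^*_u(t)+h_u(t)^2/j.
$$

For a fixed $j$, all such users are covered by the same node $x^*_{t+1-j}$, and none is covered by $Y_t$. Therefore

$$
\sum_uw_uh_u(t+1)\le\sum_uw_u\bar v^*_u(t)+\frac{\Gamma_t}K\sum_{j<M}\frac1j.
$$

Sum over $t<T$, and use $h_u(1)=1\le\bar v^*_u(T)$. This gives $W\le\mathrm{OPT}+2(1+\ln M)W/K\le\mathrm{OPT}+\epsilon W$. ∎

**Lemma 6.** *The expected cost of $\check\psi$ is at most*

$$
\left(\frac{\sqrt{\pi M/2}}{(1-2\epsilon)\sqrt{1-\epsilon}}+\frac{11K}\epsilon\right)W.
$$

**Proof:** Put $\alpha=(1-\epsilon)/M$, $\beta=\epsilon/K$ and $\phi(y)=\min\{\alpha y,\beta\}$. Fix a user $u$ and integers $1\le k\le t\le T$, and let $a=t-k+1$. By independence, $\Pr(\bar v_u(t)>k)\le e^{-\Lambda}$, where

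$$
\Lambda=\sum_m\sum_{s=a}^t\Pr(x_s=m)\,\mathbf 1\{(m,s)\leadsto(u,t)\}.
$$

Consider the phases of $u$ that lie inside $[a,t]$ and have a given witness $m$. Let $b_1<b_2<\cdots$ be their first slots. By monotonicity, $(m,s)\leadsto(u,t)$ whenever $s\le b_i$ for some $i$. The slots in $[a,b_1]$ thus contribute at least $\alpha(b_1-a+1)$ to the term of $m$ in $\Lambda$.

Each interval $(b_i,b_{i+1}]$ contributes at least $\beta$ to this term. Indeed, if the phase starting at $b_i$ ends by case 1 in slot $f$, then $f+1$ lies in the interval and $\Pr(x_{f+1}=m)\ge\beta$. If it ends by case 2, then the interval has at least $M$ slots, and $\alpha M\ge\beta$. Summing over $m$,

$$
\Lambda\ge\sum\phi(b-a+1), \tag{7}
$$

where the sum is over the phases inside $[a,t]$ that have a witness, and $b$ is the first slot of the phase.

Let $g(r)$ be the length of the phase of $u$ that contains slot $r$. Put $\ell=\lfloor\epsilon k\rfloor$, and let $r_j=a+\ell+j-1$ for $j=1,\dots,k-2\ell$. If $g(r_j)\le\ell$, then the phase containing $r_j$ lies inside $[a+j,t-1]$, and so it has a witness. A phase of length $g$ contains at most $g$ of the slots $r_j$. Since $\phi$ is nondecreasing, (7) gives

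$$
\Lambda\ge\sum_{j=1}^{k-2\ell}\phi(j)\,\frac{\mathbf 1\{g(r_j)\le\ell\}}{g(r_j)}.
$$

Let $\Phi_k=\sum_{j=1}^{k-2\ell}\phi(j)>0$. By Jensen's inequality,

$$
e^{-\Lambda}\le\sum_{j=1}^{k-2\ell}\frac{\phi(j)}{\Phi_k}\Big(e^{-\Phi_k/g(r_j)}+\mathbf 1\{g(r_j)>\ell\}\Big).
$$

For fixed $k$ and $j$, different values of $t$ give different slots $r_j$. Also, for an integer $g$, the inequality $g>\lfloor\epsilon k\rfloor$ holds for at most $g/\epsilon$ values of $k\ge1$. Since $\mathbb E[\bar v_u(t)]=1+\sum_{k=1}^t\Pr(\bar v_u(t)>k)$, we obtain

$$
\sum_t\mathbb E[\bar v_u(t)]\le\sum_{r=1}^T\Big(1+\frac{g(r)}\epsilon+\sum_{k\ge1}e^{-\Phi_k/g(r)}\Big). \tag{8}
$$

The function $\phi$ is nondecreasing and concave, with $\phi(0)=0$. For $y=(1-2\epsilon)k$, this gives $\Phi_k\ge\int_0^y\phi\ge y\phi(y)/2$. Hence

$$
\sum_{k\ge1}e^{-\Phi_k/g}\le\frac1{1-2\epsilon}\int_0^\infty\Big(e^{-\alpha y^2/(2g)}+e^{-\beta y/(2g)}\Big)dy=\frac{\sqrt{\pi g/(2\alpha)}+2g/\beta}{1-2\epsilon}.
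$$

A phase of length $g$ therefore contributes at most

$$
g+\frac{g^2}\epsilon+\frac{g^{3/2}\sqrt{\pi/(2\alpha)}+2g^2/\beta}{1-2\epsilon}
$$

to the right side of (8). The same phase contributes $G=g(g+1)/2$ to $\sum_th_u(t)$. The lemma follows from $g\le g^{3/2}\le G$, $g^2\le2G$ and $\epsilon\le1/4$, after weighting and summing over the users. ∎

**Proof of Theorem 3:** By Lemmas 1, 5 and 6,

$$
c^{\check\psi}\le\sqrt{\pi M/2}+O\big(\epsilon\sqrt M+\epsilon^{-2}\ln M\big)+\delta.
$$

With our choice of $\epsilon$, the middle term is $O((M\ln M)^{1/3})$. ∎

### D. Universal Lower Bounds

We use Yao's principle [16] in the form $c^\psi\ge\mathbb E_\sigma[A^{\psi,\sigma}]/\mathbb E_\sigma[A^{o,\sigma}]$, which holds for every distribution of $\sigma$. Throughout, we let $T\to\infty$.

Let $\mathcal K_d$ be the network with $d$ caches, all linked to one another and to a single user. The user has no direct link, so both the fan-in and the number of entry nodes equal $d$. In all our sequences on $\mathcal K_d$, slot $t$ contains exactly one transfer to the user, from a cache $m_t$. The offline source chooses $x_t=m_t$, so $A^{o,\sigma}=1$.

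We need Ramanujan's function, whose asymptotic behavior is classical [17]:

$$
Q(d)=\sum_{k=0}^{d-1}\prod_{j=1}^k\Big(1-\frac jd\Big)=\sqrt{\frac{\pi d}2}-\frac13+o(1).
$$

**Theorem 4.** *For $0\le\delta\le d$, both $C(d,\delta)$ and $\bar C(d,\delta)$ are at least $\max\{Q(d),\delta/24\}$. Consequently,*

$$
C(d,\delta)=\Theta(\sqrt d+\delta)\qquad\text{for }0\le\delta\le d,
$$

*and, as $M\to\infty$,*

$$
\bar C(M,\delta)=(1+o(1))\sqrt{\pi M/2}\qquad\text{for }\delta=o(\sqrt M).
$$

**Proof:** On $\mathcal K_d$, let the caches $m_t$ be independent and uniform.

First, let the transfers to the user be plain, with no other transfers. Fix $t\ge d$ and $k<d$, and consider the last $k$ slots up to $t$. In the $j$th of these slots, at most $j$ caches hold a packet generated during the $k$ slots. Conditionally on the past and on the current choice of the source, the adversary avoids these caches with probability at least $1-j/d$. Thus $\Pr(v_u(t)>k)\ge\prod_{j=1}^k(1-j/d)$, and so $\mathbb E[v_u(t)]\ge Q(d)$.

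For the second bound, we may assume $\delta\ge2$. Divide time into frames of $k=\lfloor\delta/2\rfloor$ slots. Now let all transfers to the user be stomped. At the very end of each frame, the adversary uses plain transfers among the caches to give all of them the freshest packet generated so far.

Consider two consecutive frames. If the source idles throughout the first, then the ages in that frame sum to at least $k^2/2$. Otherwise, during the second frame, every cache holds a packet generated within these two frames. Every packet sent to the user in the second frame then carries the current time, and it is accepted. In the $j$th slot of that frame, with probability at least $1-k/d\ge1/2$, the chosen cache has not been updated during the frame. In that case the age exceeds $j$.

In both cases, the expected sum of the ages over the two frames is at least $k^2/4$. The average age is therefore at least $k/8\ge\delta/24$.

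The matching upper bounds are Theorems 1 and 3. ∎

Thus, shifts of up to about $\sqrt d$ slots do not change the order of the optimal ratio. Between $\sqrt d$ and $d$, the ratio grows linearly with the shift. Our last theorem shows that feedback, randomization and a limit on timestomping are all necessary for the square-root law.

**Theorem 5.** *On $\mathcal K_d$, as $T\to\infty$, the competitive ratio is at least*

1. *$(d+1)/2$ for every policy, if $\delta=\infty$;*
2. *$(d+1)/2$ for every policy that does not observe the transfers, even if $\delta=0$;*
3. *$d$ for every deterministic policy, even if $\delta=0$.*

*Moreover, $C(2,\infty)=\infty$.*

**Proof:** We use no transfers into caches. Different caches then hold different packets, apart from the initial one. Hence, in any slot $t\ge j$, the $j$th freshest cache in any set of caches has age at least $j$.

For claim 1, use stomped transfers from independent uniform caches. The user always accepts, so it holds the packet of a uniformly random cache. Its expected age is at least $(d+1)/2$ for $t\ge d$.

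For claim 2, choose one cache uniformly at random, and make a plain transfer from it in every slot. The schedule is independent of this choice, so the same bound holds.

For claim 3, the adversary simulates the policy in advance. In each slot, it makes a plain transfer from a cache that is stalest after the source's update. The age of the user is then at least $d$ for $t\ge d$.

For the last claim, take $N=k^2$ users of equal weight, where $k\ge2$. Each user is attached to a private cache and to one common cache, so the fan-in is $2$. In each even slot, the adversary chooses uniformly one user that is not isolated. It makes a stomped transfer from the private cache of this user. It then *isolates* the user, sending it nothing further, for the $2k$ slots that begin with the current one. In each odd slot, the adversary makes plain transfers from the common cache to all users that are not isolated.

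Each choice is uniform among at least $N-k+1$ users. For $t\ge N$, the chosen cache therefore has expected age at least $(N-k+2)/2\ge N/4$. The user accepts its packet and keeps it for $2k$ slots. This happens once in every two slots, so the online average age is at least $k/4$ in the limit.

The offline source can update the common cache in odd slots and the chosen private cache in even slots. At any time, at most $k+1$ users then have age above $2$, and none has age above $2k+1$. Hence $A^{o,\sigma}\le2+(k+1)(2k+1)/k^2<6$. The competitive ratio is at least $k/24=\sqrt N/24$, which is unbounded. ∎

## IV. Conclusion

We studied a source that serves many users through an arbitrary network whose links are controlled by an oblivious adversary. With one transmission per slot, feedback on past transfers, and timestamp shifts of at most $\delta\le d$ slots, the optimal competitive ratio over networks of fan-in at most $d$ is $\Theta(\sqrt d+\delta)$. In terms of the number $M$ of entry nodes, it is asymptotic to $\sqrt{\pi M/2}$ when $\delta=o(\sqrt M)$.

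These results separate timestomping from withholding. An adversary that can only withhold packets forces a ratio of order $\sqrt d$, however large the network is. An adversary that can timestomp freely forces an unbounded ratio already at fan-in two. The best constant in terms of $d$, the optimal ratio for $d<\delta<\infty$, and the effect of weaker feedback remain open.
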